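# THE WORST-CASE COST OF NONLINEAR ELIMINATION IN OPTIMIZATION WITH TIME-STEPPING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equality constrained problem can be solved in the full space of variables or by nonlinear elimination, in which the problem functions are evaluated only at solutions of a state equation. We determine what this restriction costs in the worst case. We consider smooth problems of arbitrary dimension with a feasible starting point, a uniformly well-conditioned constraint Jacobian, and a state equation made of $T$ well-posed stages with Lipschitz $p$th derivatives. For a fixed small optimality tolerance, a full-space method needs a number of evaluations independent of $T$. We prove that the best elimination method, randomized or not, needs $T^{(1/2+o(1))\log_{p+1}T}$ exact state solves. The lower bound allows exact arithmetic and derivatives of all orders, and a recursive shooting method attains it. If the stages are solved only to residual $2^{-T^\alpha}$, $0<\alpha\le1$, the constant $1/2$ becomes $\alpha-\alpha^2/2$. Without stages, the cost lies between two positive powers of a bound on the inverse state Jacobian. For uniformly analytic stages it is $O(T^2)$.

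**Key words.** nonlinear elimination, full-space methods, shooting methods, inexact solves, oracle complexity

**AMS subject classifications.** 49M37, 65K05, 65Y20, 90C30, 90C60

## 1. Introduction.

We study the problem

$$\min_{x=(u,y)} f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1.1}$$

in which the constraints determine the dependent variables $y$ uniquely from the independent variables $u$. Our main interest is in constraints that can be solved in $T$ successive stages, such as a time-stepping scheme $y_t=F_t(y_{t-1},u)$.

*Nonlinear elimination*, known in this setting as single shooting, chooses $u$, solves for $y$, and computes derivatives at the resulting point. A *full-space* method varies $u$ and $y$ independently. Curtis, Schenk, and Wächter [9] motivate their full-space inexact interior-point method by the drawbacks of elimination: it calls for many accurate state and sensitivity solves, and it turns bounds on $y$ into nonlinear constraints. These objections concern the work in an iteration. They leave open whether elimination inherently needs more iterations, or whether a sufficiently clever method could use its state solves as effectively as a full-space method uses its evaluations.

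The closest earlier results concern particular methods or the reduced objective. Weiss [17] analyzed the convergence region of Newton's method in single and multiple shooting. Ribeiro et al. [15] showed that the smoothness constants of the reduced objective can grow exponentially with $T$, and that multiple shooting [4] limits this growth. Albersmeyer and Diehl [2] compared the local rates of lifted and unlifted Newton iterations. On the other side, elimination can improve conditioning [8] and the geometry of saddle points [10], and Pires, Vautard, and Talagrand [14] handled chaotic dynamics by lengthening the horizon gradually. For full-space methods, worst-case bounds are well developed [6, 16]. We know of no earlier lower bound separating all elimination methods from full-space methods, and of no subexponential worst-case bound for elimination with general unstable dynamics.

We prove both, and they match. Suppose that the starting point is feasible, that the full Jacobian and the individual stages are uniformly well conditioned, and that $c$ has a Lipschitz $p$th derivative (Assumptions 2.1 and 2.2). Let the stages be solved to residual $\eta\in[0,1/2]$, and define $\alpha\in[0,1]$ by

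$$T^\alpha=\min\{T,\log_2(1/\eta)\}. \tag{1.2}$$

Let $\mathcal C(T,\eta)$ be the least worst-case number of state solves with which an algorithm finds an approximate first-order point with probability at least $1/2$. For fixed problem constants and a fixed small tolerance, Theorems 3.1 and 4.1 give

$$\boxed{\ \mathcal C(T,\eta)=T^{(\alpha-\alpha^2/2)\log_{p+1}T+O(\log\log T)}.\ } \tag{1.3}$$

A full-space method solves the same problems with $O(1)$ evaluations. Thus exact elimination ($\alpha=1$) loses a superpolynomial factor, although much less than the exponential factor suggested by the reduced objective. Moreover, accurate state solves increase the *number* of solves required, as well as the cost of each.

Both the stages and the finite smoothness matter. For a single implicit equation with $\|(\partial c/\partial y)^{-1}\|\le\kappa$, exact elimination costs between $\kappa^{c_p}$ and $O(\kappa^{1/p})$ solves, where $c_p>0$. For uniformly analytic constraints it costs $O(\log^2\kappa)$, or $O(T^2)$ in the staged case. All our bounds count solves in exact real arithmetic, and the dimensions in the lower bounds grow with $T$ or $\kappa$.

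Section 2 defines the model and the algorithm. Section 3 proves the upper bounds, section 4 proves the lower bounds on two model problems, and section 5 concludes.

*Notation.* Norms are Euclidean, or induced by Euclidean norms, unless marked otherwise. We set $r=p+1$ and $A(x)=c'(x)$, and $A^+$ is the pseudoinverse. We write $x_{[t]}=(u,y_1,\dots,y_t)$ and $c_{[t]}=(c_1,\dots,c_t)$. The *germ* of a function at a point is its restriction to an arbitrarily small neighborhood. Constants in $O(\cdot)$ may depend on $p$.

## 2. An elimination algorithm.

**2.1. Elimination framework.** Fix an integer $p\ge1$ and a constant $M\ge4$. The following conditions are imposed on the whole space.

*Assumption* 2.1. We have $c(0)=0$ and $f(0)-\inf f\le M$, and $\nabla f$ is $M$-Lipschitz. The derivatives of $c$ of orders $1,\dots,p$ have norm at most $M$, and the $p$th is $M$-Lipschitz. The matrix $A(x)$ has full row rank, and $\|A(x)^+\|\le M$.

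The state equation satisfies one of two further assumptions.

*Assumption* 2.2 (staged equation). We have $y=(y_1,\dots,y_T)$ and $c=(c_1,\dots,c_T)$, where $c_t$ depends only on $x_{[t]}$. Each $\partial c_t/\partial y_t$ is square, with an inverse of norm at most $M$.

*Assumption* 2.3 (implicit equation). The matrix $\partial c/\partial y$ is square, with an inverse of norm at most $\kappa$, where $\kappa\ge2$.

Assumption 2.2 covers explicit and implicit time stepping. It allows perturbations to grow exponentially in $t$ even though $A$ is well conditioned. We use Hadamard's theorem [13]: a $C^1$ map from $\mathbb R^n$ to itself whose inverse Jacobian is everywhere bounded by $K$ is a bijection with a $K$-Lipschitz inverse. In particular, every stage is uniquely solvable.

We seek an *$\epsilon$-KKT point*, namely a point $x$ such that

$$\|c(x)\|\le\epsilon\quad\text{and}\quad\|\nabla f(x)+A(x)^T\lambda\|\le\epsilon\ \text{ for some }\lambda.$$

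Define the set of trajectories with tolerance $\eta$ by

$$\mathcal S_\eta(u)=\{(u,y):\|c_t(u,y)\|\le\eta\text{ for all }t\}.$$

A *simulation* takes a guess $\hat x=(u,\hat y)$ and processes $t=1,\dots,T$ in order. It keeps $y_t=\hat y_t$ if this gives $\|c_t\|\le\eta$. Otherwise it selects some $y_t$ with $\|c_t\|\le\eta$. It returns the resulting $x\in\mathcal S_\eta(u)$, the gradient $\nabla f(x)$, and the degree-$p$ Taylor polynomial $c^x$ of $c$ at $x$. A guess that specifies only the first stages is padded with zeros.

The case $\eta=0$ is exact elimination, and it is the only case we consider under Assumption 2.3. When $\eta=\infty$, every guess is kept, and a simulation is an ordinary full-space evaluation.

Our lower bounds allow a stronger oracle. A *strong query* at $u$ returns the entire set $\mathcal S_\eta(u)$ and the germs of $f$ and $c$ at all of its points. This suffices to carry out a simulation. Algorithms may use randomization and unlimited computation, and their output need not be a simulated point.

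**2.2. An elimination method with recursive corrections.** For $\epsilon\in(0,1]$ and $\theta\in(0,1/8]$, set

$$\Lambda=8M^2,\qquad h=\epsilon\Lambda^{-1/\theta},\qquad\rho=r(1-2\theta),$$

and define residual levels and strides by

$$\nu_0=2Mh^2,\qquad\nu_{k+1}=\nu_k^{\rho},\qquad m_k=\left\lfloor\frac{\theta\log(1/\nu_k)}{\log\Lambda}\right\rfloor.$$

Since $\nu_0\le h\le\Lambda^{-1/\theta}$ and $\rho\ge3/2$, we have

$$m_k\ge\lfloor\rho^k\rfloor\ge1\quad\text{and}\quad\Lambda\le\Lambda^{m_k}\le\nu_k^{-\theta}. \tag{2.1}$$

As in [9], the outer iteration combines a normal step and a tangential step. Let $g(x)=(I-A(x)^+A(x))\nabla f(x)$.

---
**Algorithm 2.1** Outer iteration.

1. Simulate at the guess $0$, obtaining $x=0$.
2. While $\|g(x)\|>\epsilon$:
   - set $\hat x\leftarrow x-A(x)^+c(x)-h\,g(x)/\|g(x)\|$;
   - set $x\leftarrow\mathrm{Track}(0,T,\hat x)$.
3. Return $x$.

---

A simulation at $\hat x$ may drift far from $\hat x$ after a few stages. We therefore extend the agreement gradually, in the spirit of the horizon continuation of [14]. Each correction changes $u$ and so disturbs the stages that already agreed. This disturbance is of higher order, and we remove it by a recursive call with a longer stride.

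---
**Algorithm 2.2** $\mathrm{Track}(k,t,\hat x)$.

1. Simulate at the guess $\hat x$, obtaining $x$.
2. If $\nu_k\le\eta$, or if $k\ge1$ and $m_k\ge T$, return $x$.
3. For $j=1,\dots,\lceil t/m_k\rceil$:
   - set $s\leftarrow\min\{jm_k,t\}$;
   - let $z$ minimize $\|c^x_{[s]}(z)\|$ subject to $\|z-\hat x_{[s]}\|\le M\nu_k$;
   - set $x\leftarrow\mathrm{Track}(k+1,s,z)$.
4. Return $x$.

---

The minimization in step 3 uses no simulation. For $p=1$ it is a trust-region linear least-squares problem, like the normal subproblem of [9].

## 3. Algorithm analysis.

The main result of this section is the following.

**THEOREM 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\eta\in[0,\infty]$ and $b=\min\{T,\log_2(1/\eta)\}$. Algorithm 2.1 returns an $\epsilon$-KKT point after at most*

$$1+2M\Lambda^{1/\theta}\epsilon^{-2}\prod_{k\ge0:\ \rho^k\le b}\frac{4T}{\rho^k} \tag{3.1}$$

*simulations. For $\eta=\infty$ the product is empty, and the bound is independent of $T$. For fixed $M$ and $\epsilon$, $\eta\le1/2$, and large $T$, the choice $\theta=1/\log_2T$ gives the bound*

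$$T^{(\alpha-\alpha^2/2)\log_rT+O(1)}.$$

**3.1. Tracking a nearly feasible point.** We begin with two stability estimates.

**LEMMA 3.2.** (a) *For every $\hat x$ and $s$, the function $c_{[s]}$ has a zero within distance $M\|c_{[s]}(\hat x)\|$ of $\hat x_{[s]}$.*

(b) *Let $x$ be a simulated point. If $\eta$, $\|c_{s+1}(\hat x)\|$, and $\|x_{[s]}-\hat x_{[s]}\|$ are all at most $E$, then $\|x_{[s+1]}-\hat x_{[s+1]}\|\le\Lambda E$.*

*Proof.* The Jacobian of $c_{[s]}$ consists of rows of $A$ with zero columns deleted, so its pseudoinverse has norm at most $M$. Solve

$$\dot z=-c_{[s]}'(z)^+c_{[s]}(\hat x),\qquad z(0)=\hat x_{[s]}.$$

The right-hand side is locally Lipschitz and bounded by $M\|c_{[s]}(\hat x)\|$. Also $c_{[s]}(z(\tau))=(1-\tau)c_{[s]}(\hat x)$. The point $z(1)$ proves (a).

For (b), Hadamard's theorem gives

$$\|y_{s+1}-\hat y_{s+1}\|\le M\|c_{s+1}(x)-c_{s+1}(x_{[s]},\hat y_{s+1})\|\le M(\eta+E+ME)\le3M^2E.$$

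The claim follows because $1+3M^2\le\Lambda$. ∎

The next lemma bounds the accuracy and the cost of the recursion.

**LEMMA 3.3.** *If $\|c_{[t]}(\hat x)\|\le\nu_k$, then $\mathrm{Track}(k,t,\hat x)$ returns a simulated point $x$ with*

$$\|x_{[t]}-\hat x_{[t]}\|\le\begin{cases}2M\nu_0,&k=0,\\ \nu_{k-1},&k\ge1.\end{cases} \tag{3.2}$$

*The number of simulations in a call with $k=0$ is at most the product in* (3.1).

*Proof.* Since $m_k\to\infty$, the recursion has finite depth, and we may use downward induction on $k$. By (2.1) and $r(1-2\theta)^2\ge1$,

$$2M\nu_k^{1-\theta}\le\nu_k^{1-2\theta}\le\nu_{k-1}\qquad(k\ge1). \tag{3.3}$$

If $\nu_k\le\eta$, the first $t$ stages of the guess are kept, and the error is zero. So let $\nu_k>\eta$. Lemma 3.2(b) and (2.1) then give the implication

$$\|x_{[s]}-\hat x_{[s]}\|\le2M\nu_k\ \Longrightarrow\ \|x_{[s']}-\hat x_{[s']}\|\le2M\nu_k^{1-\theta} \tag{3.4}$$

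for $s\le s'\le\min\{s+m_k,t\}$. After step 1 the premise holds with $s=0$. If $k\ge1$ and $m_k\ge T$, then (3.3) and (3.4) prove (3.2).

In the remaining case, we show that each pass through step 3 establishes $\|x_{[s]}-\hat x_{[s]}\|\le2M\nu_k$ for its value of $s$. At the start of the pass, (3.4) places every admissible $z$ within $4M\nu_k^{1-\theta}$ of $x_{[s]}$. Taylor's theorem and (2.1) yield

$$\|c_{[s]}(z)-c^x_{[s]}(z)\|\le\tfrac M2\big(4M\nu_k^{1-\theta}\big)^r\le\tfrac12\nu_k^{r(1-2\theta)}=\tfrac12\nu_{k+1}.$$

By Lemma 3.2(a), some admissible $z$ is a zero of $c_{[s]}$. The minimum in step 3 is therefore at most $\nu_{k+1}/2$, and the minimizer satisfies $\|c_{[s]}(z)\|\le\nu_{k+1}$. By induction, the recursive call returns a point whose first $s$ stages are within $\nu_k$ of $z$. They are thus within $2M\nu_k$ of $\hat x_{[s]}$. The last pass, together with (3.3) when $k\ge1$, proves (3.2).

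Finally, let $S_k$ be the largest cost of a call at level $k$. A level that reaches step 3 has $\rho^k\le\log_2(1/\nu_k)<\log_2(1/\eta)$. By (2.1) it also has $\rho^k\le T$. Hence $\rho^k\le b$, and

$$S_k\le1+\lceil T/m_k\rceil S_{k+1}\le4T\rho^{-k}S_{k+1}.$$

All other levels have $S_k=1$. ∎

**3.2. Complexity for the nonlinear program.** We will use the following descent estimate for three different methods.

**LEMMA 3.4.** *Suppose that $0<h\le\epsilon/(8M)$, $f(x)\le f(0)$, and $\|g(x)\|>\epsilon$. Let $d=-g(x)/\|g(x)\|$. If*

$$\|x^+-x-hd\|\le\epsilon h/(8M), \tag{3.5}$$

*then $f(x^+)\le f(x)-\epsilon h/2$. Starting from $0$, there can be at most $2M/(\epsilon h)$ such steps.*

*Proof.* We have $\|\nabla f(x)\|^2\le2M(f(x)-\inf f)\le4M^2$ and $\|x^+-x\|\le2h$. Consequently,

$$f(x^+)-f(x)\le-\epsilon h+\epsilon h/4+2Mh^2\le-\epsilon h/2.$$

The total decrease is at most $M$. ∎

*Proof of Theorem* 3.1. Note that $h\le\epsilon/(80M^5)$. We claim that every outer iterate satisfies $\|c(x)\|\le3M^2\nu_0$, as the first one does.

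If $x$ satisfies this bound, then $\|A^+c(x)\|\le6M^4h^2\le h$, so $\|\hat x-x\|\le2h$. Since $c(x)+A(x)(\hat x-x)=0$, it follows that $\|c(\hat x)\|\le2Mh^2=\nu_0$. By Lemma 3.3, the next iterate $x^+$ is within $2M\nu_0$ of $\hat x$. Therefore $\|c(x^+)\|\le3M^2\nu_0$, which proves the claim. Furthermore,

$$\|x^+-x-hd\|\le3M^3\nu_0+2M\nu_0\le10M^4h^2\le\epsilon h/(8M).$$

Lemmas 3.3 and 3.4 now give (3.1). The output is an $\epsilon$-KKT point, because $3M^2\nu_0\le\epsilon$ and $g=\nabla f+A^T\lambda$ for some $\lambda$.

For $b=T^\alpha$, the product has $J=\lfloor\alpha\log_\rho T\rfloor+1$ factors. Its logarithm is

$$J\log(4T)-\tfrac12J(J-1)\log\rho=\Big(\alpha-\frac{\alpha^2}2\Big)\frac{\log^2T}{\log\rho}+O(\log T).$$

With $\theta=1/\log_2T$, we have $1/\log\rho=1/\log r+O(1/\log T)$ and $\Lambda^{1/\theta}=T^{O(1)}$. ∎

**3.3. Implicit and analytic state equations.** We now let $\eta=0$. A simulation at $\hat x$ then returns a point $x$ with

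$$\|x-\hat x\|\le\kappa\|c(\hat x)\|. \tag{3.6}$$

Under Assumption 2.3 this follows from Hadamard's theorem. Under Assumption 2.2 it holds with $\kappa=\Lambda^T$, by Lemma 3.2(b). Part (b) of the next theorem uses a high-order predictor–corrector scheme of the classical kind [3].

**THEOREM 3.5.** *Suppose that Assumption 2.1 and* (3.6) *hold, with $M$ fixed and $\epsilon\in(0,1]$.*

(a) *An $\epsilon$-KKT point can be found with $O(\kappa^{1/p}\epsilon^{-2})$ exact simulations.*

(b) *If $c$ extends holomorphically to $\{z:\|\operatorname{Im}z\|<1/M\}$, with $\|c''\|\le M$ there, then $O(\epsilon^{-2}\log^2(\kappa/\epsilon))$ exact simulations with first derivatives suffice.*

*Proof.* In each case we take steps that satisfy (3.5) from feasible points $x$.

(a) We have $\|c(x+hd)\|\le Mh^2$. As in Lemma 3.2(a), the ball of radius $M^2h^2$ about $x+hd$ contains a zero of $c$. If $M^2h\le1$, a minimizer $z$ of $\|c^x\|$ over this ball satisfies $\|c(z)\|\le M(2h)^r$. A simulation at $z$ therefore lands within $M^2h^2+\kappa M(2h)^r$ of $x+hd$. Taking $h$ to be a small constant multiple of $\epsilon\kappa^{-1/p}$ gives (3.5), and Lemma 3.4 gives the count.

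(b) Let $h_0=1/(8M^2)$, $h=\epsilon/(32M^3)$, and $A=A(x)$. For complex $|\tau|<h_0$, consider the map

$$w\mapsto-A^+\big(c(x+\tau d+w)-Aw\big)$$

on the ball $\|w\|\le|\tau|$ in the complex range of $A^T$. Its values have norm at most $2M^2|\tau|^2$, and its Lipschitz constant is at most $1/4$. Its fixed point $w(\tau)$ defines a holomorphic curve $\gamma(\tau)=x+\tau d+w(\tau)$. This curve is real for real $\tau$ and satisfies

$$c(\gamma(\tau))=0,\qquad\|\gamma(\tau)-x-\tau d\|\le2M^2|\tau|^2,\qquad\|\gamma(\tau)-x\|\le2|\tau|.$$

Let $q$ be the least integer with $2^{q/2}\ge\max\{16\kappa^2M^4,1/h\}$.

*Corrector.* For $\tau\in[0,h]$, the point $\gamma(\tau)$ solves

$$A^+c(z)+(I-A^+A)(z-x)=\tau d.$$

The Jacobian of the left-hand side is $M^2$-Lipschitz, and it is within $1/2$ of $I$ when $\|z-x\|\le4h_0$. Suppose that we know $\gamma(\tau)$ with error $\delta\le2^{1-q}$. By (3.6), a simulation at this approximation has error at most $2\kappa M\delta\le2h_0$. A Newton step from the simulated point then has error at most $4\kappa^2M^4\delta^2\le2^{-q/2-1}\delta$. Two such rounds reduce the error to at most $2^{-2q}$.

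*Predictor.* Suppose that we know $\gamma$ with error at most $2^{-2q}$ at $0,s,\dots,qs$, where $2qs\le h$. Since $h\le h_0/4$, Cauchy's estimate bounds every $q$th difference of $\gamma$ with spacing $s$ in $[0,h]$ by

$$s^qq!\,(2/h_0)^q\le2^{-q}.$$

Extrapolation from the last $q$ nodes thus predicts the next one with error at most $2^{-q}+2^q2^{-2q}=2^{1-q}$. Alternating prediction and correction, we reach $2qs$ with $2q$ simulations. We then keep the even nodes and double $s$.

Start with $qs=2^{-2q-1}h$, for which $x$ itself approximates all the nodes well enough. After $2q+1$ doublings, we know $\gamma(h)$ with error at most $2^{-2q}$. One more simulation gives a feasible $x^+$ within $h^2$ of $\gamma(h)$. Hence $\|x^+-x-hd\|\le3M^2h^2$, which implies (3.5). Each step costs $O(q^2)$ simulations, and there are $O(\epsilon^{-2})$ steps. ∎

## 4. Lower bounds on model problems.

We prove two results with the same absolute constant $\epsilon_0>0$. In both, the objective is strongly convex and the constraints are small perturbations of linear ones.

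**THEOREM 4.1.** *For each $p\ge1$ there is a constant $C_p$ such that the following holds for all large $T$ and all $\eta\in[0,1/2]$. Define $\alpha$ by* (1.2)*. Every randomized algorithm that makes fewer than*

$$T^{(\alpha-\alpha^2/2)\log_rT-C_p\log\log T}$$

*strong queries fails, with probability at least $4/5$, to return an $\epsilon_0$-KKT point of some problem satisfying Assumptions 2.1 and 2.2 with $M=4$. The stages can be taken in the explicit form $y_t=F_t(y_{t-1},u)$.*

**THEOREM 4.2.** *For each $p\ge1$ there is $c_p>0$ such that the following holds for all large $\kappa$. Every randomized algorithm that makes at most $\kappa^{c_p}$ strong queries with $\eta=0$ fails, with probability at least $4/5$, to return an $\epsilon_0$-KKT point of some problem satisfying Assumptions 2.1 and 2.3 with $M=4$. The matrix $\partial c/\partial y$ can be taken symmetric positive definite.*

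**4.1. The objective function.** Single out one coordinate $u_0$ of $u$, and let $\bar x$ be the unit vector in that coordinate. Fix two smooth cutoffs with values in $[0,1]$:

- $\chi(v)$ is a function of $\|v\|^2$, equal to $1$ for $\|v\|\le1/2$ and to $0$ for $\|v\|\ge1$;
- $\psi(u_0)$ equals $0$ for $u_0\le1/4$ and $1$ for $u_0\ge1/2$.

Their derivatives are bounded independently of the dimension. Define

$$f_\zeta(x)=\tfrac12\|x-\bar x\|^2-\zeta(u_0-1)\chi(4(x-\bar x)).$$

Choose an absolute constant $\zeta_0\in(0,1/16]$ such that $\frac12I\preceq\nabla^2f_\zeta\preceq\frac32I$ for $|\zeta|\le\zeta_0$. The unconstrained minimizer of $f_\zeta$ is then $(1+\zeta)\bar x$. Set $\epsilon_0=\zeta_0/360$.

**LEMMA 4.3.** *Let $c(x)=A_0x+N(x)$, where $A_0\bar x=0$, $\|A_0\|\le3$, and $A_0A_0^T\succeq\frac12I$. Suppose that $N(0)=0$, and that $N$ and its derivatives through order $r$ have norm at most $\epsilon_0$. Then $(f_\zeta,c)$ satisfies Assumption 2.1 with $M=4$, and every $\epsilon_0$-KKT point satisfies $|u_0-1-\zeta|\le36\epsilon_0$.*

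*Proof.* The smallest singular value of $A(x)$ is at least $1/2$, and the other parts of Assumption 2.1 are immediate. Let $(x,\lambda)$ be an $\epsilon_0$-KKT pair, and put $d=x-(1+\zeta)\bar x$. We may assume that $\|d\|\ge2\epsilon_0$. Then

$$\|\lambda\|\le2(\tfrac32\|d\|+\epsilon_0)\le4\|d\|\quad\text{and}\quad\|A_0d\|=\|c(x)-N(x)\|\le2\epsilon_0.$$

Strong convexity gives

$$\tfrac12\|d\|^2\le\nabla f_\zeta(x)^Td\le\epsilon_0\|d\|+4\|d\|(2\epsilon_0+\epsilon_0\|d\|).$$

Hence $\|d\|\le36\epsilon_0$. ∎

This lemma reduces both theorems to the following task.

> **(R)** Construct a random $c$ satisfying Lemma 4.3 such that, with probability $1-o(1)$, no query of the algorithm run on $(f_0,c)$ returns a point within distance $1/4$ of $\bar x$.

Indeed, draw $\zeta$ independently and uniformly from $[-\zeta_0,\zeta_0]$. On the event in (R), the run on $(f_\zeta,c)$ is the same for every $\zeta$. The success probability is therefore at most $36\epsilon_0/\zeta_0+o(1)\le1/5$ on average, and hence on some instance. From now on we condition on the algorithm's random choices.

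**4.2. A time-stepping model problem.** Let $u=(u_0,\dots,u_T)$ and $y_t\in\mathbb R^t$, with $y_0$ the empty vector, and consider

$$c_t(x)=y_t-\big(2y_{t-1},\ u_t-\chi(y_{t-1})G_t(u)\big). \tag{4.6}$$

Each stage doubles the existing coordinates and appends a new one. A trajectory can remain small only if the defects

$$D_t(u)=u_t-G_t(u)$$

are small. On the other hand, $G_t$ can be observed only while the trajectory is small.

We build $G_t$ from hidden bumps, a standard device in information-based complexity [12], placed on many scales. Set $\ell=\lceil\log_2^2T\rceil$, $H=2^\ell$, $R_0=1/H$, and

$$\delta_k=R_k/H^2,\qquad\beta_k=\delta_k^r/H,\qquad R_{k+1}=\beta_k/H^3.$$

Then $R_k=H^{-a_k}$, where $a_0=1$ and $a_{k+1}=r(a_k+2)+4$. In particular, $a_k\le9r^k$.

Let $L$ be the largest integer with $9\ell^2r^L\le T^\alpha$, so that

$$L=\alpha\log_rT-O(\log\log T).$$

If $L<1$, then for large $C_p$ the theorem concerns only algorithms that make no query, and (R) is trivial. So assume $L\ge1$. Define $w_k=\ell a_{k+1}$. For $0\le k<L$,

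$$w_k\le9\ell r^{k+1}\le T^\alpha/\ell\quad\text{and}\quad\eta\le2^{-w_k}=R_{k+1}. \tag{4.7}$$

At level $k$ we use shifted grids, as in [7]. Take $T+2$ grids of open cubes of side $\delta_k$ in $\mathbb R^{T+1}$, the $j$th shifted by $j\delta_k/(T+2)$ in every coordinate. Each coordinate of a point $u$ is closer than $\delta_k/(2T+4)$ to a grid plane in at most one of these grids. Thus some cube $Q_k(u)$ contains $u$ with at least this margin.

For every cube $Q$, a product of one-dimensional cutoffs gives a smooth function $b_Q$ with values in $[0,1]$ and compact support in $Q$, equal to $1$ at all points with that margin. Its derivatives of order $j\le r$ are bounded by $T^{O(1)}\delta_k^{-j}$. With independent coefficients $\xi_{t,Q}$, uniform on $[-1,1]$, define

$$G_t(u)=\psi(u_0)\sum_{k=0}^{L-1}\beta_k\sum_{Q\text{ at level }k}\xi_{t,Q}\,b_Q(u).$$

All derivatives of $G_t$ through order $r$ are at most $T^{O(1)}/H$. For large $T$, the nonlinear part $N$ of (4.6) therefore satisfies Lemma 4.3, and each $D_t$ is $2$-Lipschitz with respect to $\|\cdot\|_\infty$.

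The linear part $A_0$ satisfies $A_0\bar x=0$ and $\|A_0\|\le3$. It splits into independent chains, one for each appended coordinate. On the chain that starts at stage $s$, with $\lambda_{T+1}=0$,

$$\|A_0^T\lambda\|^2=\lambda_s^2+\sum_{t=s}^T(\lambda_t-2\lambda_{t+1})^2.$$

This is at least $\lambda_s^2$. It is also at least $\sum_{t>s}\lambda_t^2$, because $(a-2b)^2\ge2b^2-a^2$. Hence $A_0A_0^T\succeq\frac12I$. Finally, $\partial c_t/\partial y_t=I$, so Assumption 2.2 holds.

Define the *depth* $\operatorname{dep}(u)$ as the largest $t$ for which some trajectory in $\mathcal S_\eta(u)$ has $\|y_t\|\le1$. Every trajectory satisfies

$$\|y_{t-1}\|\le(\|y_t\|+\eta)/2. \tag{4.8}$$

Thus $\operatorname{dep}(u)\ge t$ if and only if some trajectory has $\|y_t\|\le1$. This condition involves only $G_1,\dots,G_t$.

**LEMMA 4.4.** *If $s\ge1$, $k<L$, and $\operatorname{dep}(u)\ge s+w_k$, then $|D_s(u)|\le3R_{k+1}$.*

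*Proof.* By (4.7) and (4.8), some trajectory has $\|y_s\|\le2^{-w_k}+\eta\le2R_{k+1}$ and $\|y_{s-1}\|\le1/2$. Then $\chi(y_{s-1})=1$, and the last coordinate of (4.6) gives $|D_s(u)|\le\|y_s\|+\eta$. ∎

Let $u^1,\dots,u^K$ be the queries, with $K\le H$. Call query $i$ an *$(s,k)$-pioneer* if $u^i_0\ge1/2$ and no earlier query $j$ satisfies both

$$\|u^j-u^i\|_\infty\le\delta_k\quad\text{and}\quad\operatorname{dep}(u^j)\ge s-1.$$

A pioneer encounters a coefficient that the algorithm has not seen, and so its defect is unlikely to be small.

**LEMMA 4.5.** *With probability at least $1-TL/H$, every $(s,k)$-pioneer $i$, for $1\le s\le T$ and $0\le k<L$, satisfies $|D_s(u^i)|\ge HR_{k+1}$.*

*Proof.* Fix $i$, $s$, $k$, and a cube $Q$ at level $k$. Condition on all coefficients other than $\xi=\xi_{s,Q}$.

The answer at $u$ does not depend on $\xi$ if $u\notin Q$, since $b_Q$ then vanishes near $u$. Nor does it depend on $\xi$ if $\operatorname{dep}(u)<s-1$, since $\chi(y_{s-1})$ then vanishes near every trajectory. Neither of these conditions on $u$ involves $\xi$.

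Let $E_Q$ be the event that $Q_k(u^i)=Q$, that $u_0^i\ge1/2$, and that no earlier query in $Q$ has depth at least $s-1$. By induction over the earlier queries, if $E_Q$ holds for one value of $\xi$, then it holds for all values, with the same $u^i$. On $E_Q$, the defect $D_s(u^i)$ is therefore a constant minus $\beta_k\xi$. Its absolute value is below $HR_{k+1}$ with probability at most $HR_{k+1}/\beta_k=H^{-2}$.

The events $E_Q$ are disjoint, and they cover the event that $i$ is an $(s,k)$-pioneer. Summing over $Q$, and then over $i$, $s$, and $k$, proves the lemma. ∎

The last lemma shows that one deep query must be surrounded by a branching family of other queries. Set

$$\Delta=\lfloor T/L\rfloor,\qquad t_k=T-k\Delta,\qquad n_k=\lfloor\Delta/(w_k+1)\rfloor.$$

**LEMMA 4.6.** *Suppose that the conclusion of Lemma 4.5 holds, and let $0\le k\le L$. If a query $u^i$ has depth at least $t_k$ and $u^i_0\ge\frac12+R_k$, then the closed $\ell_\infty$-ball of radius $R_k$ about $u^i$ contains at least $n_kn_{k+1}\cdots n_{L-1}$ queries.*

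*Proof.* We use downward induction on $k$, the case $k=L$ being trivial. For $j=1,\dots,n_k$, let

$$s_j=t_{k+1}+1+(j-1)(w_k+1)\le t_k.$$

Start at query $i$. As long as possible, move to an earlier query of depth at least $s_j-1$ within $\ell_\infty$-distance $\delta_k$ of the current one. After fewer than $H$ moves we stop at a query $v^j$ with

$$\|v^j-u^i\|_\infty\le R_k/H,\qquad\operatorname{dep}(v^j)\ge s_j-1\ge t_{k+1},\qquad v_0^j\ge\tfrac12+R_{k+1}.$$

This query is an $(s_j,k)$-pioneer, so $|D_{s_j}(v^j)|\ge HR_{k+1}$.

If $j'>j$, then $\operatorname{dep}(v^{j'})\ge s_j+w_k$, and Lemma 4.4 gives $|D_{s_j}(v^{j'})|\le3R_{k+1}$. Since $D_{s_j}$ is $2$-Lipschitz,

$$\|v^j-v^{j'}\|_\infty\ge\tfrac12(H-3)R_{k+1}>2R_{k+1}.$$

The $n_k$ balls of radius $R_{k+1}$ about the $v^j$ are thus disjoint. They lie in the ball of radius $R_k$ about $u^i$, and the induction hypothesis applies to each of them. ∎

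*Proof of Theorem* 4.1. Let $K<n_0\cdots n_{L-1}$. This product is at most $T^L\le H$, so Lemma 4.5 applies. A query that returns a point within $1/4$ of $\bar x$ has depth $T$ and $u_0\ge3/4$. Lemma 4.6, with $k=0$, excludes such a query with probability $1-o(1)$. This establishes (R).

For large $T$, (4.7) gives $n_k\ge T/(36\ell^2r^{k+1})$. Consequently,

$$\begin{aligned}\log(n_0\cdots n_{L-1})&\ge L\log T-\tfrac12L(L+1)\log r-L\log(36\ell^2)\\&=\Big(\alpha-\frac{\alpha^2}2\Big)\frac{\log^2T}{\log r}-O(\log T\log\log T).\qquad∎\end{aligned}$$

Together with Theorem 3.1, this proves (1.3) for fixed $p\ge1$, $M\ge4$, and $\epsilon\in(0,\epsilon_0]$.

The proof also applies to simple bounds on dependent variables. For large $T$, Lemma 3.2(a) at $\bar x$ gives a feasible point with $u_0\ge3/4$ and $\|y\|_\infty\le T^{-1/2}$. Every trajectory within these bounds has depth $T$. With the stated number of queries, an elimination method therefore fails, with probability $1-o(1)$, even to generate one such trajectory.

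**4.3. An implicit model problem.** Here we adapt Nemirovski's max-type function [12], using smoothing and random directions as in [1, 11, 18].

*Proof of Theorem* 4.2. For a large integer $m$, put $\sigma=1/(32m^2)$. Let $\xi_1,\dots,\xi_m$ be independent uniform unit vectors in $\mathbb R^{m^5}$. Let $\varphi_i$ be the convolution of

$$\max\Big\{\max_{j\le i}(\xi_j^Tv-j\sigma),\ 2\|v\|-3\Big\}$$

with a fixed smooth product density supported in the ball of radius $\sigma/8$. The function $\varphi=\varphi_m$ is convex and $2$-Lipschitz, and it is within $\sigma/4$ of the unsmoothed maximum. The density can be chosen so that the derivatives of $\varphi$ of orders $1,\dots,r+1$ are bounded by $m^{O(1)}$.

The strongly monotone map

$$v\mapsto y=\sqrt m\,\big(v+\psi(u_0)\nabla\varphi(v)\big)$$

has a smooth inverse $V(y,u_0)$. Since $I+\psi\nabla^2\varphi\succeq I$, implicit differentiation bounds $V-y/\sqrt m$ and its derivatives through order $r$ by $m^{O(1)}$. With $u=(u_0,u')$, define

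$$c(x)=\tau V(y,u_0)-u',\qquad\tau=m^{-C}.$$

For $C=C(p)$ large enough, Lemma 4.3 applies with $A_0x=\tau y/\sqrt m-u'$. The matrix $\partial c/\partial y$ is symmetric positive definite, and its inverse has norm at most $m^{C'}$ for some $C'=C'(p)$. The answer to a query is determined by the germ of $\varphi$ at $v=u'/\tau$.

Consider $m$ queries $v^1,\dots,v^m$, and answer the $i$th using $\varphi_i$ in place of $\varphi$. Then $v^i$ is independent of $\xi_i,\dots,\xi_m$. By concentration on the sphere, with probability $1-o(1)$,

$$|\xi_j^Tv^i|\le\sigma/8\ \ \text{whenever }j\ge i\text{ and }\|v^i\|\le4,\qquad|\xi_i^T\xi_j|\le\sigma\ \ \text{for }i\ne j.$$

Assume this event. If $\|v^i\|\le4$, then term $i$ of the maximum dominates all later terms within distance $\sigma/4$ of $v^i$. If $\|v^i\|>4$, then the norm term dominates there. In both cases $\varphi_i$ and $\varphi$ have the same germ at $v^i$, so this run is the true run.

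Let $E(v)=\frac12\|v\|^2+\varphi(v)$. Every query satisfies $E(v^i)\ge-(m+1)\sigma$, whereas

$$E\Big(-\frac1m\sum_j\xi_j\Big)\le-\frac1{2m}+\sigma.$$

Thus $E(v^i)-\min E\ge1/(4m)$, and strong convexity gives $\|\nabla E(v^i)\|^2\ge1/(2m)$. A query with $u_0\ge3/4$ therefore returns $y=\sqrt m\,\nabla E(v^i)$ with $\|y\|\ge1/\sqrt2$. This establishes (R), and taking $m=\lfloor\kappa^{1/C'}\rfloor$ completes the proof. ∎

## 5. Conclusion and final remarks.

For finitely smooth time-stepping constraints with a well-conditioned full Jacobian, we have determined the worst-case number of state solves up to an $O(\log\log T)$ term in the exponent. The advantage of full-space methods on this class is superpolynomial. It cannot be removed by extra precision, by continuation, or by higher derivatives along trajectories. It is nevertheless only quasi-polynomial, since the recursion of Algorithm 2.2 controls any instability that the class allows.

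The results are worst-case statements and do not predict that elimination is slow on a given application. In particular, Theorem 3.5 shows that it loses at most a polynomial factor in $T$ for uniformly analytic stages. It loses only a constant factor in the number of solves when the inverse state Jacobian is uniformly bounded.

Two questions remain open. One is the exact power of $\kappa$ for implicit equations. The other is the cost of elimination when the number of independent variables and the dimension of each stage stay fixed as $T$ grows.
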